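# A Bode Integral for the Transient Performance of Adaptive Control with Frequency-Limited Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well an adaptive controller can track when the frequency content of its weights is limited. The plants have matched, linearly parameterized uncertainty and an exactly measured state. We construct a controller with global asymptotic tracking whose weight rates obey the Bode magnitude plot of a chosen linear filter, scaled by the size of the uncertainty. This holds for every basis, command and learning rate, without excitation or a known uncertainty bound.

We then prove optimality for one input, known control effectiveness, $N$ basis functions, and unit bounds on the basis and the true weights. Consider all deterministic causal update laws whose weight rate has spectrum below $M(\omega/\Omega)$, where $M\le1$ is even and square integrable. As $\Omega\to\infty$, their least worst-case peak tracking error is asymptotic to $\sqrt N\,k_*I(M)/\Omega$. Here $k_*$ is the peak impulse response of the error dynamics, and $I(M)$ is the least integral absolute step error of a linear filter with gain at most $M$. The number $I(M)$ equals the Bode integral $\frac2\pi\int_0^\infty\omega^{-2}\log(1/M)\,d\omega$ if the minimum-phase filter with gain $M$ does not overshoot. It is within a factor $\pi$ of this integral whenever $M$ is nonincreasing.

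An unknown control effectiveness in an interval $[\lambda_0,1]$ costs at most a factor arbitrarily close to $\sqrt2$ in both the constraint and the error. We also treat an energy criterion and, for a bounded basis and known effectiveness, time-varying uncertainties.

## 1 Introduction

Raising the learning rate of a model reference adaptive controller improves its transient tracking. It also makes the weights oscillate, and these oscillations pass to the actuators. In linear control the corresponding conflict has a quantitative answer: Bode's gain–phase relation gives the delay that must be paid for a given high-frequency attenuation [1]. We give such an answer for adaptive control.

Several architectures reduce the oscillations. The authors of [2] filter the control signal, and those of [3] pull the weights toward a filtered copy. Closed-loop reference models are analyzed in [4], where oscillation is measured by the $\mathcal L_2$ norm of the weight rate. High-order tuners [5, 6], including a least-squares version [7], smooth the weights with additional normalized dynamics.

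Yucelen, De La Torre and Johnson [8] feed the high-frequency part of the system error into the reference system, so that learning should take place at low frequencies. They select their gains from Bode plots [8, Remark 4.3]. Those plots describe a scalar plant with a constant basis, for which the adaptive loop is linear. Two questions remain. Can such a plot be made valid for the nonlinear loop? How much transient error must any update law pay for obeying it? To our knowledge, earlier work gives neither a pointwise spectral bound of this kind nor a matching lower bound. An exact minimax peak was recently found for a scalar discrete-time plant [9], but without a frequency constraint.

This paper answers both questions. We first show that the law of [8] obeys no spectral bound uniformly over bounded, possibly time-dependent bases. We then give an architecture that does. Its key property is a bound on the Fourier transform of the rate of a least-squares estimate, independent of the regressor, its dimension and the learning rate. For the normalized single-input problem with known effectiveness, we prove that this architecture is optimal as the bandwidth grows. If the minimum-phase filter with gain $M\le1$ does not overshoot, the result is

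$$
\text{least worst-case peak error}\ \sim\ \frac{\sqrt N\,k_*}{\Omega}\cdot\frac2\pi\int_0^\infty\frac{\log(1/M(\omega))}{\omega^2}\,d\omega ,\qquad\Omega\to\infty .
$$

Several ingredients are classical. The least-squares energy identities and the swapping identity are in [10]. The combination of an identifier with nonlinear damping is the modular design of [11]. Our lower bound reveals one unknown sign at a time, as Friedman and Linial did for convex body chasing [12]; that subject was connected to adaptive control in [13]. Building a causal filter below a monotone bound goes back to Ingham [14]. Our contributions are the spectral inequality, its extension to unknown effectiveness, and the exact reduction of the adaptive problem to a linear one.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\mathcal L_p$ norm in time. Signals are zero for $t<0$, $*$ is convolution, and $\mathcal Ff(\omega)=\int e^{-\mathrm i\omega t}f(t)\,dt$. The response of $\kappa/(s+\kappa)$ to $f$, from rest, is $[f]_\kappa$. Inequalities between symmetric matrices are in the semidefinite order.

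A *filter* is a real function $h\in\mathcal L_2[0,\infty)$. Its Laplace transform is $H$, and its *step error* is

$$g(t)=1-\int_0^th(r)\,dr,\qquad t\ge0 .$$

If $g\in\mathcal L_2$, then $g$ is bounded. If $g\in\mathcal L_1$, then $|g|^{3/2}$ has an integrable derivative, so $g$ is bounded, tends to zero, and lies in $\mathcal L_2$.

## 3 Preliminaries

After integrator augmentation and nominal feedback, the plant of [8, Section 3] has the form

$$\dot x=A_{\rm r}x+B_{\rm r}c+B\Delta,\qquad \Delta=\Lambda\big(u_{\rm a}+W^{\rm T}\sigma(t,x)\big),\qquad x(0)=x_0. \tag{1}$$

The matrices $A_{\rm r},B_{\rm r},B$ are known, $A_{\rm r}$ is Hurwitz, and we assume that $B\in\mathbb R^{n\times m}$ has full column rank. The weights $W\in\mathbb R^{N\times m}$ and the positive diagonal matrix $\Lambda$ are unknown. The command $c$ is bounded and piecewise continuous. The basis $\sigma$ is continuous, locally Lipschitz in $x$, and bounded uniformly in $t$ on bounded sets of states.

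The ideal reference state and the tracking error $\tilde x=x-x_{\rm r_i}$ satisfy

$$\dot x_{\rm r_i}=A_{\rm r}x_{\rm r_i}+B_{\rm r}c,\quad x_{\rm r_i}(0)=x_0,\qquad \dot{\tilde x}=A_{\rm r}\tilde x+B\Delta. \tag{2}$$

Fix $Q>0$ and let $A_{\rm r}^{\rm T}P+PA_{\rm r}=-Q$. All weight estimates start at zero.

The controller of [8] uses $u_{\rm a}=-\hat W^{\rm T}\sigma$ and $e=x-x_{\rm r}$, with $e_{\rm L}(0)=0$ and

$$\dot{\hat W}=\gamma\sigma e^{\rm T}PB,\qquad \dot x_{\rm r}=A_{\rm r}x_{\rm r}+B_{\rm r}c+\kappa(e-e_{\rm L}),\qquad \dot e_{\rm L}=A_{\rm r}e_{\rm L}+\eta(e-e_{\rm L}). \tag{3}$$

The case $\kappa=0$ is standard adaptive control, and $\eta=0$ gives a closed-loop reference model. None of these tunings limits the spectrum of the weights.

*Proposition 3.1.* Let $m=1$, $\Lambda=1$, $\gamma>0$ and $\kappa,\eta\ge0$. For $\omega>0$ and $0<\alpha\le1$, take $W=(0,1)^{\rm T}$ and $\sigma=(1,\alpha\cos\omega t)^{\rm T}/\sqrt2$. Under (3), $\mathcal F\dot{\hat W}$ is continuous and $|\mathcal F\dot{\hat W}(\omega)|\ge1/\alpha$.

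*Proof.* Put $\tilde W=\hat W-W$. The dynamics of $(e,e_{\rm L},\tilde W)$ are linear and periodic. As in [8], the form

$$e^{\rm T}Pe+\gamma^{-1}|\tilde W|^2+(\kappa/\eta)e_{\rm L}^{\rm T}Pe_{\rm L}$$

has derivative at most $-e^{\rm T}Qe-(\kappa/\eta)e_{\rm L}^{\rm T}Qe_{\rm L}$. If $\kappa\eta=0$, the state $e_{\rm L}$ plays no role and is omitted.

If this form is constant over a period, then the errors vanish, $\tilde W$ is constant, and $\tilde W^{\rm T}\sigma=0$ throughout the period. This forces $\tilde W=0$. The period map is therefore a strict contraction, and the solution decays exponentially. Since $\dot{\hat W}_2=\alpha\cos(\omega t)\dot{\hat W}_1$, integration gives $1=\alpha\operatorname{Re}\mathcal F\dot{\hat W}_1(\omega)$. $\square$

We now specify what it means to limit frequency content.

*Definition 3.1.* A *frequency constraint* $\Sigma$ is any collection of conditions on a scalar or vector signal $q\in\mathcal L_2$ of the following two types:

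- a *mask*: $|\mathcal Fq(\omega)|\le M(\omega)$ almost everywhere, where $M\ge0$;
- a *weighted norm bound*: $\Phi\mathcal Fq\in\mathcal L_2$ and $\|\mathcal F^{-1}(\Phi\mathcal Fq)\|_p\le1$, where $\Phi$ is a measurable scalar function and $2\le p\le\infty$.

The constraint is *quadratic* if all its weighted norm bounds have $p=2$. For $C,\Omega>0$, we say that $q$ meets $C\Sigma$ if $q/C$ meets $\Sigma$, and that $q$ meets $\Sigma_\Omega$ if $\Omega^{-1}q(\cdot/\Omega)$ meets $\Sigma$.

*Remark 3.1.* We impose these constraints on the weight rate. They include bounds on any number of derivatives and on the energy in any frequency band. The parameter $\Omega$ is a bandwidth: it replaces a mask $M(\omega)$ by $M(\omega/\Omega)$.

## 4 Frequency-Limited Weight Dynamics

Choose $\gamma,\kappa>0$ and a filter $h$ with $g\in\mathcal L_2$. We use the modified reference system

$$\dot x_{\rm r}=A_{\rm r}x+B_{\rm r}c+\kappa e,\qquad e=x-x_{\rm r},\qquad x_{\rm r}(0)=x_0, \tag{4}$$

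and the control law

$$u_{\rm a}=-\hat W^{\rm T}\sigma-\rho\,y,\qquad y=B^{\rm T}P\tilde x,\qquad \rho=\max\{0,|\sigma|^2-1\}. \tag{5}$$

The last term vanishes where $|\sigma|\le1$. By rescaling $\sigma$ and $W$, this region can be made to contain any given bounded operating envelope. Since $\dot e=-\kappa e+B\Delta$, the signal

$$z=\kappa(B^{\rm T}B)^{-1}B^{\rm T}e=[\Delta]_\kappa$$

is available without differentiation.

Each input channel has its own estimator, and we suppress the channel index. Thus $w,\hat w,k(t)$ are columns of $W,\hat W,e^{A_{\rm r}t}B$, and $\lambda,u_{\rm a},y,\Delta,z$ denote the corresponding entries. Put $\beta=1/\lambda$, $\sigma_{\rm f}=[\sigma]_\kappa$ and $\phi=(\sigma_{\rm f},-z)\in\mathbb R^{N+1}$. Then

$$[u_{\rm a}]_\kappa+\phi^{\rm T}(w,\beta)=0. \tag{6}$$

Let $\theta=(v,b)$ estimate $(w,\beta)$, with residual $\varepsilon=[u_{\rm a}]_\kappa+\phi^{\rm T}\theta$. For design parameters $\psi_0,r>0$, define the barrier

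$$\psi(b)=\psi_0\Big(b-1+\frac{b^{-r}-1}{r}\Big),\qquad b>0 .$$

It satisfies $\psi''>0$ and $\psi(1)=\psi'(1)=0$, and its sublevel sets are compact in $(0,\infty)$. The estimator is

$$\dot\theta=-\gamma G^{-1}\phi\,\varepsilon,\qquad G=\operatorname{diag}\big(I_N,\tfrac12\psi''(b)\big)+\gamma\int_0^t\phi\phi^{\rm T},\qquad\theta(0)=(0,1). \tag{7}$$

If $\lambda$ is known, we instead fix $b=\beta$ and use

$$\dot v=-\gamma\Gamma\sigma_{\rm f}\varepsilon,\qquad \Gamma=\Big(I_N+\gamma\int_0^t\sigma_{\rm f}\sigma_{\rm f}^{\rm T}\Big)^{-1},\qquad v(0)=0. \tag{8}$$

In both cases the applied weight is

$$\hat w=h*v,\qquad\text{so that}\qquad \dot{\hat w}=h*\dot v,\qquad v-\hat w=g*\dot v. \tag{9}$$

The controller is finite dimensional when $H$ is rational.

The analysis uses the following constants, together with $\bar R=\sqrt\chi\,R$.

| Estimator | $\chi$ | $R^2$ | $b_*$ |
|---|---|---|---|
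| (8), known $\lambda$ | $1$ | $\lvert w\rvert^2$ | $\beta$ |
| (7), unknown $\lambda$ | $2$ | $\lvert w\rvert^2+\psi(\beta)$ | $\min\{b:\psi(b)\le R^2\}$ |

*Lemma 4.1.* Put $\mu=\gamma\varepsilon^2$. On the maximal interval of existence, $\int\mu\le R^2$, $|v|\le R$, $b$ stays in a compact subset of $[b_*,\infty)$, and $\dot b\in\mathcal L_1$. Moreover,

$$\Big|\int f\dot v\Big|^2\le\chi\int|f|^2\mu,\qquad \|\dot v\|_1\le\sqrt N\,\bar R, \tag{10}$$

for every complex scalar function $f$ with $\int|f|^2\mu<\infty$.

*Proof.* We treat (7) first. Define the convex function

$$\mathcal J_t(\theta)=|v|^2+\psi(b)+\gamma\int_0^t\big([u_{\rm a}]_\kappa(s)+\phi(s)^{\rm T}\theta\big)^2ds .$$

Along (7),

$$\frac{d}{dt}\nabla\mathcal J_t(\theta(t))=2(G\dot\theta+\gamma\phi\varepsilon)=0 .$$

The gradient is initially zero, so $\theta(t)$ minimizes $\mathcal J_t$ and $\frac d{dt}\mathcal J_t(\theta(t))=\mu$. By (6),

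$$|v(t)|^2+\psi(b(t))\le\mathcal J_t(\theta(t))=\int_0^t\mu\le\mathcal J_t(w,\beta)=R^2 .$$

The matrix $G$ need not increase with time, because $\psi''(b)$ varies. We compare it with two matrices that do. Let $c_0>0$ be the minimum of $\psi''/2$ on $\{\psi\le R^2\}$. Let $G_0$ be $G$ with $\psi''(b)/2$ replaced by $c_0$. Both matrices have upper left block $\Gamma^{-1}$, with $\Gamma$ as in (8). Block inversion gives a vector $d(t)$ and a number $s_0(t)\ge0$ such that

$$G^{-1}=\operatorname{diag}(\Gamma,0)+\frac{dd^{\rm T}}{s_0+\psi''(b)/2},\qquad G_0^{-1}=\operatorname{diag}(\Gamma,0)+\frac{dd^{\rm T}}{s_0+c_0}.$$

Hence, for some $\alpha(t)\in(0,1]$,

$$G^{-1}=\alpha G_0^{-1}+(1-\alpha)\operatorname{diag}(\Gamma,0). \tag{11}$$

Write $\sqrt\gamma\,G_0^{-1}\phi=(K_0,K_b)$ with $K_0\in\mathbb R^N$, and put $K_1=\sqrt\gamma\,\Gamma\sigma_{\rm f}$. The outer product of $(K_0,K_b)$ with itself is $-\frac d{dt}G_0^{-1}$, and $K_1K_1^{\rm T}=-\dot\Gamma$. Therefore

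$$\int K_0K_0^{\rm T}\le I_N,\qquad\int K_1K_1^{\rm T}\le I_N,\qquad\int K_b^2\le1/c_0 .$$

By (11), $\dot b=-\alpha K_b\sqrt\gamma\,\varepsilon$, which is integrable. Also $\dot v=-K\sqrt\gamma\,\varepsilon$ with $K=\alpha K_0+(1-\alpha)K_1$. Convexity gives $KK^{\rm T}\le K_0K_0^{\rm T}+K_1K_1^{\rm T}$, so

$$\int KK^{\rm T}\le\chi I_N .$$

For (8), omit $\psi$ and minimize over $v$ only. Then $K=K_1$, and the same inequality holds with $\chi=1$.

For every complex unit vector $a$, Cauchy–Schwarz now gives

$$\Big|a^*\!\int f\dot v\Big|^2\le\int|a^*K|^2\int|f|^2\mu\le\chi\int|f|^2\mu .$$

Taking traces instead gives $\|\dot v\|_1^2\le\int|K|^2\int\mu\le\chi NR^2$. $\square$

*Remark 4.1.* The choice $f=e^{-\mathrm i\omega t}$ gives $|\mathcal F\dot v|\le\bar R$ at every frequency. For known $\lambda$, the spectrum of $\dot v$ is thus never larger than that of a single jump from $0$ to $w$. By Proposition 3.1, the gradient law (3) has no such property.

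## 5 Transient, Steady-State, and Spectral Guarantees

Our first main result transfers the frequency properties of $h$ to the nonlinear closed loop. Put $k_*=\|k\|_\infty$ and $k_1=|k(0)|+\|\dot k\|_1$.

*Theorem 5.1.* Consider (1) with (4), (5), (9), and either (7) or, for known $\Lambda$, (8). Let $\gamma,\kappa>0$ and $h,g\in\mathcal L_2$. The following hold for all $W,\Lambda,x_0,c,\sigma$ as in Section 3.

(i) The solution exists for all $t\ge0$. The signals $x,u_{\rm a},\hat W$ are bounded, and $\tilde x(t)\to0$.

(ii) In each channel,

$$|\mathcal F\dot{\hat w}(\omega)|\le\bar R\,|H(\mathrm i\omega)|\quad\text{a.e.},\qquad\|\dot{\hat w}\|_1\le\sqrt N\,\bar R\,\|h\|_1. \tag{12}$$

If $h$ meets a frequency constraint $\Sigma$, then $\dot{\hat w}$ meets $C\Sigma$ for every positive $C\ge\bar R$.

(iii) If $|\sigma(t,x(t))|\le1$ on $[0,T]$, then, with the norms on the left taken over $[0,T]$,

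$$\|z\|_2\le\frac{\bar R}{b_*}\Big(\|g\|_2+\sqrt{\frac N{2\kappa}}+\frac1{\sqrt\gamma}\Big) \tag{13}$$

in each channel, and

$$\|\tilde x\|_\infty\le\sum_{\rm channels}\bar R\left[\frac{\sqrt N\,k_*}{b_*}\Big(\|g\|_1+\frac1\kappa\Big)+\frac{\|k\|_2}{b_*\sqrt\gamma}+\frac{\lambda k_1(2+\|g\|_\infty)}{\kappa}\right]. \tag{14}$$

These bounds hold for all time if $|\sigma(t,x)|\le1$ whenever $|x-x_{\rm r_i}(t)|\le\varrho$, for some $\varrho$ exceeding the right side of (14).

*Proof.* The closed loop is a locally Lipschitz Volterra equation with a locally integrable kernel, so it has a unique maximal solution. By (9) and (10),

$$|\hat w|\le\bar R(1+\|g\|_\infty). \tag{15}$$

For the full vector $y$,

$$\frac d{dt}\tilde x^{\rm T}P\tilde x=-\tilde x^{\rm T}Q\tilde x+2y^{\rm T}\Lambda(W-\hat W)^{\rm T}\sigma-2\rho\,y^{\rm T}\Lambda y .$$

Use $|\sigma|\le1+\sqrt\rho$ and complete the square in $\sqrt\rho\,|y|$. The right side is then at most $-\tilde x^{\rm T}Q\tilde x+C_1|\tilde x|+C_2$ for some constants $C_1,C_2$. Hence $x$ is bounded, and so are $\sigma,u_{\rm a},\Delta$ and their filtered versions. Together with Lemma 4.1, this gives global existence.

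Inequalities (12) follow from (9), (10) and Remark 4.1, and they settle all masks. For a weighted norm bound, put $f=\mathcal F^{-1}(\Phi\mathcal Fh)$. Then $\mathcal F^{-1}(\Phi\mathcal F\dot{\hat w})=f*\dot v$, and (10) gives

$$|f*\dot v|^2\le\chi\,|f|^2*\mu .$$

Young's inequality in $\mathcal L_{p/2}$ yields $\|f*\dot v\|_p\le\bar R\|f\|_p$. This proves (ii).

Differentiating $v^{\rm T}\sigma_{\rm f}$ gives the swapping identity

$$v^{\rm T}\sigma_{\rm f}=[v^{\rm T}\sigma]_\kappa+\kappa^{-1}[\dot v^{\rm T}\sigma_{\rm f}]_\kappa .$$

Substitute it into the definition of $\varepsilon$ and use (5) and (9):

$$bz=\big[(g*\dot v)^{\rm T}\sigma\big]_\kappa+\kappa^{-1}[\dot v^{\rm T}\sigma_{\rm f}]_\kappa-\varepsilon-[\rho y]_\kappa. \tag{16}$$

The first two terms tend to zero, since their inputs lie in $\mathcal L_2$ and $\mathcal L_1$, respectively. By Lemma 4.1, $v$ converges and $b\to b_\infty>0$. Thus $\varepsilon\in\mathcal L_2$ is uniformly continuous, and it also tends to zero. It follows that

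$$\zeta:=[\Delta+\rho y/b_\infty]_\kappa\to0 .$$

Stack the channels and put $A(t)=A_{\rm r}-\rho B\operatorname{diag}(1/b_\infty)B^{\rm T}P$. This matrix is bounded and satisfies $A^{\rm T}P+PA\le-Q$. By (2), $\dot{\tilde x}=A\tilde x+B(\zeta+\dot\zeta/\kappa)$. Hence $\xi=\tilde x-B\zeta/\kappa$ satisfies

$$\dot\xi=A\xi+(I_n+A/\kappa)B\zeta .$$

This is an exponentially stable system with a vanishing input. So $\xi\to0$ and $\tilde x\to0$, which proves (i).

For (iii), we have $\rho=0$ and $|\sigma_{\rm f}|\le1$ on $[0,T]$. The remaining terms of (16) are bounded as follows.

- The first has $\mathcal L_2$ norm at most $\bar R\|g\|_2$ and $\mathcal L_1$ norm at most $\sqrt N\bar R\|g\|_1$.
- The second is dominated by $e^{-\kappa t}*|\dot v|$. Its $\mathcal L_2$ norm is at most $\bar R\sqrt{N/(2\kappa)}$, and its $\mathcal L_1$ norm is at most $\sqrt N\bar R/\kappa$.
- The third has $\mathcal L_2$ norm at most $R/\sqrt\gamma$.

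Since $b\ge b_*$, this gives (13). Next, $\Delta=z+\dot z/\kappa$, so the contribution of a channel to $\tilde x$ is

$$k*\Delta=k*z+\kappa^{-1}\big(k(0)z+\dot k*z\big). \tag{17}$$

In $k*z$, use the two $\mathcal L_1$ bounds and the $\mathcal L_2$ bound on $\varepsilon$. In the last term, use $\|z\|_\infty\le\|\Delta\|_\infty\le\lambda\bar R(2+\|g\|_\infty)$, which follows from (15). This gives (14). Finally, (14) excludes a first time at which $|\tilde x|=\varrho$. $\square$

*Remark 5.1.* The learning rate does not appear in (ii), so raising it improves (14) without weakening any frequency bound. In particular, the part $\dot{\hat w}^{\rm T}\sigma$ of the control rate that is caused by adaptation is at most $\bar R\|h\|_\infty|\sigma|$.

*Remark 5.2.* Exact measurements matter here. If (6) holds only up to an error $n\in\mathcal L_2$, the proof of Lemma 4.1 applies with $R^2+\gamma\|n\|_2^2$ in place of $R^2$.

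## 6 The Price of Limiting Frequency Content

We now compare the architecture with all update laws. Fix $m=1$, $A_{\rm r},B,B_{\rm r}$, the number $N$, and $\lambda_0\in(0,1]$. A *problem* is a choice of $x_0,c,\sigma,w,\lambda$ as in Section 3 with

$$|\sigma|\le1,\qquad|w|\le1,\qquad\lambda_0\le\lambda\le1 .$$

Thus $\lambda_0=1$ means that the effectiveness is known.

An *update law* is a deterministic causal map from the histories of $x(t)$, $c(t)$ and $\sigma(t,x(t))$ to a locally absolutely continuous $\hat w$ with $\hat w(0)=0$. We require that the closed loop with $u_{\rm a}=-\hat w^{\rm T}\sigma$ have a unique solution on every interval $[0,T]$. No linearity, smoothness or finite memory is assumed. The laws of Section 4 are included, because $\rho=0$ on these problems.

A law *meets* $\Sigma$ if $\dot{\hat w}$ meets $\Sigma$ on every problem. Define

$$E(\Sigma,\lambda_0)=\inf_{\text{laws meeting }\Sigma}\ \sup_{\text{problems}}\|\tilde x\|_\infty,\qquad I(\Sigma)=\inf_{\text{filters meeting }\Sigma}\|g\|_1 .$$

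Computing $I(\Sigma)$ is a convex problem about one scalar linear filter.

*Theorem 6.1.* Let $\Sigma$ be a quadratic constraint that implies a bound on $\|q\|_2$, such as a square-integrable mask. Then $E(\Sigma_\Omega,1)\le\sqrt N\,k_*I(\Sigma)/\Omega$ for every $\Omega>0$, and

$$\lim_{\Omega\to\infty}\Omega\,E(\Sigma_\Omega,1)=\sqrt N\,k_*\,I(\Sigma). \tag{18}$$

For $\lambda_0<1$ and every $C>\sqrt2$,

$$E(\Sigma_\Omega,\lambda_0)\ge E(\Sigma_\Omega,1),\qquad E(C\Sigma_\Omega,\lambda_0)\le\sqrt{2N}\,k_*\,I(\Sigma)/\Omega. \tag{19}$$

*Proof. Upper bounds.* Let $h$ meet $\Sigma$, with $g\in\mathcal L_1$. The filter $\Omega h(\Omega t)$ meets $\Sigma_\Omega$ and has step error $g(\Omega t)$. For $\lambda_0=1$, use it with (8). Then $\bar R\le1$ and $b_*=1$, so the law meets $\Sigma_\Omega$ for all $\gamma,\kappa$. Letting $\gamma,\kappa\to\infty$ in (14) gives the first claim.

For $\lambda_0<1$, use (7). Since $1\le\beta\le1/\lambda_0$, every problem satisfies

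$$R^2\le R_0^2:=1+\psi_0/\lambda_0,\qquad b_*\ge\big(1+r+rR_0^2/\psi_0\big)^{-1/r}. \tag{20}$$

Choose $\psi_0$ small, so that $\sqrt2R_0\le C$ and $R_0$ is as close to $1$ as desired. Then choose $r$ large, so that the lower bound on $b_*$ is close to $1$. Finally, take $\gamma$ and $\kappa$ large. This proves the second part of (19). The first part holds because the class of problems is larger.

*A finite-horizon version of $I$.* Let $I_L$ be the infimum of $\int_0^L|g|$ over filters meeting $\Sigma$. We claim that $I_L\uparrow I(\Sigma)$.

These filters form a bounded convex subset of $\mathcal L_2$. It is closed, by Fatou's lemma applied to their transforms, and hence weakly compact. Take near-minimizers for $L\to\infty$ and a weakly convergent subsequence. Their step errors converge pointwise, so Fatou's lemma gives $I(\Sigma)\le\lim I_L$. The reverse inequality is immediate.

*Construction of difficult problems.* Fix $\epsilon\in(0,1)$. Choose $t_*\ge0$ and a unit vector $\ell$ with $\ell^{\rm T}k(t_*)=k_*$. Then choose $\tau>0$, independently of $\Omega$, such that

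$$\ell^{\rm T}k(t)\ge(1-\epsilon)k_*\quad\text{for }t_*\le t\le t_*+N\tau .$$

Fix any law meeting $\Sigma_\Omega$. Take $c=0$, $\lambda=1$, any $x_0$, and $w=\xi/\sqrt N$ with $\xi\in\{-1,1\}^N$.

Put $t_j=(j-1)\tau$. Divide each block $[t_j,t_j+\tau]$, $1\le j\le N$, into cells of length $\delta$. Choose a Lipschitz function $\varpi$ with values in $[0,1]$ that vanishes at all cell endpoints and has mean at least $1-\epsilon$ on each cell. On a cell of block $j$ with left endpoint $t'$, set

$$\sigma(t)=\varpi(t)\operatorname{sign}\big(w_j-\hat w_j(t')\big)\,\mathbf e_j ,$$

where $\mathbf e_j$ is the $j$th coordinate vector. After time $N\tau$, set $\sigma=0$.

Causality and uniqueness make this a valid recursive definition of one problem for each $\xi$. They also show that $\hat w$ on $[0,t_j]$ depends only on $\xi_1,\dots,\xi_{j-1}$.

The constraint bounds $\|\dot{\hat w}\|_2$. Hence the oscillation of $\hat w$ on a cell is at most a number $o_\delta=O(\sqrt\delta)$, uniformly in $\xi$. On the cell above,

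$$\Delta(t)\ge\varpi(t)\,|w_j-\hat w_j(t')|-o_\delta .$$

Integrate against $\ell^{\rm T}k(T-t)$, where $T=t_*+N\tau$. This gives

$$\ell^{\rm T}\tilde x(T)\ge(1-\epsilon)^2k_*\sum_{j=1}^N\int_{t_j}^{t_j+\tau}|w_j-\hat w_j|\,dt-2k_*N\tau\,o_\delta. \tag{21}$$

*Extraction of a linear filter.* Let $\mathbb E$ denote the average over $\xi$, and define

$$\bar h(t)=\frac1{\sqrt N}\sum_{j=1}^N\mathbb E\big[\xi_j\dot{\hat w}_j(t_j+t)\big],\qquad t\in\mathbb R .$$

It vanishes for $t<0$, because $\hat w$ does not depend on $\xi_j$ before $t_j$. So $\bar h$ is a filter. Cauchy–Schwarz gives

$$|\mathcal F\bar h(\omega)|^2\le\mathbb E\,|\mathcal F\dot{\hat w}(\omega)|^2 .$$

Since the constraint is quadratic, $\bar h$ meets $\Sigma_\Omega$. As $\xi_jw_j=1/\sqrt N$, its step error is

$$\bar g(t)=\frac1{\sqrt N}\sum_{j=1}^N\mathbb E\big[\xi_j\big(w_j-\hat w_j(t_j+t)\big)\big].$$

The average of the sum in (21) is therefore at least

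$$\sqrt N\int_0^\tau|\bar g|\ \ge\ \sqrt N\,I_{\Omega\tau}/\Omega .$$

The worst case is at least the average. Letting $\delta\to0$ and taking the infimum over laws, we obtain

$$\Omega\,E(\Sigma_\Omega,1)\ge(1-\epsilon)^2\sqrt N\,k_*\,I_{\Omega\tau}.$$

Let $\Omega\to\infty$ and then $\epsilon\to0$. This proves (18). $\square$

*Remark 6.1.* The same trajectories occur with time-invariant bases, as used in [8]. In the construction, $\Delta$ is bounded independently of $x_0$ and vanishes after $N\tau$. For large $|x_0|$, the function $x^{\rm T}Px$ thus has a strictly negative derivative on $[0,N\tau]$ and decreases afterward. Hence $\sigma(t)$ can be written as a Lipschitz function of $x(t)^{\rm T}Px(t)$.

We next evaluate $I$ when the constraint is a mask.

*Theorem 6.2.* Let $M:\mathbb R\to[0,1]$ be even and square integrable, and put

$$D(M)=\frac2\pi\int_0^\infty\frac{\log(1/M(\omega))}{\omega^2}\,d\omega .$$

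(i) $I(M)\ge D(M)$.

(ii) Suppose that $D(M)<\infty$ and that the step response of the minimum-phase filter with gain $M$ never exceeds $1$. Then $I(M)=D(M)$.

(iii) If $M$ is nonincreasing on $(0,\infty)$, then $I(M)\le\pi D(M)$.

*Proof.* Put $\varphi=\log(1/M)\ge0$. We use two facts about the Hardy space $H^2$ [15, Chapter II]. First, every nonzero filter satisfies

$$\log|H(s)|\le\frac1\pi\int_{\mathbb R}\frac{s\log|H(\mathrm i\omega)|}{s^2+\omega^2}\,d\omega,\qquad s>0, \tag{22}$$

and the integral converges absolutely. Second, if $\int\varphi/(1+\omega^2)\,d\omega<\infty$, there is a filter with gain $M$, with $H(s)>0$ for $s>0$, and with equality in (22). This is the minimum-phase, or outer, filter.

Let $h$ meet the mask, with $g\in\mathcal L_1$. Since $H(s)=1-s\int_0^\infty e^{-st}g\,dt$, we have $-s^{-1}\log|H(s)|\to\int g$ as $s\downarrow0$. By (22) and monotone convergence,

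$$-\frac{\log|H(s)|}s\ge\frac2\pi\int_0^\infty\frac{\varphi(\omega)}{s^2+\omega^2}\,d\omega\longrightarrow D(M).$$

Thus $\|g\|_1\ge D(M)$, which proves (i).

For the minimum-phase filter the last inequality is an equality. Hence $\int_0^\infty e^{-st}g\,dt=(1-H(s))/s\to D(M)$. If $g\ge0$, monotone convergence gives $\|g\|_1=D(M)$. This proves (ii).

For (iii), we may assume that $D(M)<\infty$ and that $\varphi$ is right continuous on $(0,\infty)$. Then $\varphi(0+)=0$, and Tonelli's theorem gives $\int_0^\infty u^{-1}d\varphi(u)=\pi D(M)/2$. Define

$$\Psi(s)=2\int_0^\infty\frac s{s+u}\,d\varphi(u),\qquad H=e^{-\Psi}.$$

The function $\Psi$ vanishes at zero and has a completely monotone derivative. Therefore $e^{-\Psi}$ is the Laplace transform of a probability measure on $[0,\infty)$ [16, Section XIII.4]. For $\omega>0$,

$$\operatorname{Re}\Psi(\mathrm i\omega)=2\int_0^\infty\frac{\omega^2}{\omega^2+u^2}\,d\varphi(u)\ge\varphi(\omega).$$

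So $|H(\mathrm i\omega)|\le M(\omega)$, and the measure has a density $h\in\mathcal L_2$. Its step error is nonnegative, and $\|g\|_1=\Psi'(0+)=\pi D(M)$. $\square$

*Remark 6.2.* If $\int\varphi/(1+\omega^2)\,d\omega=\infty$, the first Hardy space fact forces $\hat w\equiv0$. This is the Paley–Wiener obstruction. It rules out band-limited weights, and also exponential roll-off.

For an energy criterion, the reduction to a linear filter holds at every bandwidth and for every constraint. We measure the uncancelled uncertainty $\Delta$ with an arbitrarily fine time resolution $\delta>0$:

$$V_\delta(\Sigma,\lambda_0)=\inf_{\text{laws meeting }\Sigma}\ \sup_{\text{problems}}\big\|[\Delta]_{1/\delta}\big\|_2,\qquad J(\Sigma)=\inf_{\text{filters meeting }\Sigma}\|g\|_2 .$$

*Theorem 6.3.* For every frequency constraint $\Sigma$, every $N$ and every $\delta>0$,

$$J(\Sigma)-\sqrt{\delta/2}\le V_\delta(\Sigma,1)\le J(\Sigma).$$

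For $\lambda_0<1$ and $C>\sqrt2$, we have $V_\delta(C\Sigma,\lambda_0)\le\sqrt2\,J(\Sigma)$.

*Proof.* The signal $[\Delta]_{1/\delta}$ is the response of $(1+s/\kappa)/(1+\delta s)$ to $z$. This transfer function has gain at most one when $\kappa\ge1/\delta$. The upper bounds now follow from Theorem 5.1(ii), (13) and (20), with parameters chosen as in Theorem 6.1.

For the lower bound, apply any law meeting $\Sigma$ to the problem with $\sigma\equiv w=\mathbf e_1$. Then $\Delta=1-\hat w_1$. The filter $h=[\dot{\hat w}_1]_{1/\delta}$ meets $\Sigma$, because taking a coordinate and convolving with a probability density preserve both types of condition. Its step error is $e^{-t/\delta}+[\Delta]_{1/\delta}$. Hence

$$J(\Sigma)\le\sqrt{\delta/2}+\big\|[\Delta]_{1/\delta}\big\|_2 . \qquad\square$$

*Remark 6.3.* These theorems explain the role of the constant-basis example in [8, Remark 4.3]. For known effectiveness, it is the worst case for the energy criterion as $\delta\to0$, however many nonlinear basis functions are present. For the peak error, a linear filter again determines the answer, but the dimension contributes the factor $\sqrt N$.

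## 7 Extensions to Time-Varying Uncertainties

In this section $m=1$, $\lambda$ is known, and $|\sigma|\le1$. The weights are Lipschitz in time, with $|w(t)|\le\bar w$ and $|\dot w(t)|\le\nu$. Neither bound is known to the controller. For $a>0$, replace (8) by the minimum-energy estimator (compare [17])

$$\dot v=-\Gamma(\gamma\sigma_{\rm f}\varepsilon+av),\qquad\dot\Gamma=aI_N-\Gamma(\gamma\sigma_{\rm f}\sigma_{\rm f}^{\rm T}+aI_N)\Gamma, \tag{23}$$

with $v(0)=0$ and $\Gamma(0)=I_N$. Write

$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^T|f|,\qquad\nu_a^2=\nu^2+a^2\bar w^2+a\gamma\nu^2/\kappa^2 .$$

*Theorem 7.1.* Under these assumptions, let $h$ be a filter with $h,g\in\mathcal L_1$. Then $x,v,\hat w$ are bounded, and

$$\langle\tilde x\rangle\le\lambda\nu_a\Big(\|k\|_1+\frac{k_1}\kappa\Big)\Big[\sqrt N\Big(\|g\|_1+\frac1\kappa\Big)+\frac1{\sqrt{a\gamma}}\Big]. \tag{24}$$

Moreover, for every $\omega$,

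$$\limsup_{T\to\infty}\frac1T\Big|\int_0^Te^{-\mathrm i\omega t}\dot{\hat w}\,dt\Big|\le\nu_a|H(\mathrm i\omega)|. \tag{25}$$

*Proof.* Both $\Gamma$ and $I_N-\Gamma$ satisfy time-varying Lyapunov equations with nonnegative-definite forcing. Hence $0<\Gamma\le I_N$. The swapping identity, applied to $w$, gives

$$\varepsilon=(v-w)^{\rm T}\sigma_{\rm f}+n,\qquad n=\kappa^{-1}[\dot w^{\rm T}\sigma_{\rm f}]_\kappa,\qquad|n|\le\nu/\kappa .$$

Put $p=\Gamma^{-1}(v-w)$, $U=p^{\rm T}\Gamma p$ and $\mu=\gamma\varepsilon^2+a|v|^2$. Differentiation gives

$$\dot U=-\mu+\gamma n^2+a|w|^2-a|p|^2-2p^{\rm T}\dot w .$$

Since $U\le|p|^2$, completing the square in two ways yields

$$\dot U\le-\mu+\nu_a^2/a,\qquad\dot U\le-aU/2+2\nu_a^2/a .$$

Thus $U$ is bounded. As $|v-w|^2\le U$, so are $v,\hat w,\Delta$ and $x$. Also $\langle\mu\rangle\le\nu_a^2/a$, and the integrals of $\mu$ over unit intervals are bounded.

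Write $\dot v=-K\zeta$, where $K=\Gamma[\sqrt\gamma\,\sigma_{\rm f},\ \sqrt a\,I_N]$ and $\zeta=(\sqrt\gamma\,\varepsilon,\sqrt a\,v)$. Then $|\zeta|^2=\mu$ and $KK^{\rm T}=aI_N-\dot\Gamma$. On every interval of length $T$ we therefore have $\int KK^{\rm T}\le(1+aT)I_N$. As in Lemma 4.1,

$$\langle\dot v\rangle\le\sqrt N\,\nu_a,\qquad\limsup_{T\to\infty}\frac1T\Big|\int_0^Te^{-\mathrm i\omega t}\dot v\,dt\Big|\le\nu_a ,$$

and the integrals of $|\dot v|$ over unit intervals are bounded. Since $\langle\varepsilon\rangle\le\nu_a/\sqrt{a\gamma}$, averaging (16) and (17) gives (24).

Finally, the integral in (25) differs from $H(\mathrm i\omega)\int_0^Te^{-\mathrm i\omega t}\dot v\,dt$ by at most

$$\int_0^T|\dot v(t)|\int_{T-t}^\infty|h(s)|\,ds\,dt=o(T).$$

This proves (25). $\square$

*Remark 7.1.* Take $a$ small, then $\gamma$ large, and then $\kappa$ large. The bound (24) approaches $\lambda\sqrt N\|k\|_1\|g\|_1\nu$, so the same filter quantity governs persistent variations. In contrast to [8, Section 7], no projection is used. We do not claim that (24) is optimal.

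## 8 Illustrative Examples

Consider $\dot x=-x+c+u_{\rm a}+w^{\rm T}\sigma$ with $|w|\le1$ and $|\sigma|\le1$. Here $k_*=1$. All asymptotics are for $\Omega\to\infty$ with $N$ fixed.

*Polynomial roll-off.* Let $M(\omega)=(1+\omega^2)^{-r/2}$ for an integer $r\ge1$. The minimum-phase filter $(1+s)^{-r}$ has a monotone step response, with $\|g\|_1=r$. Hence

$$E\sim r\sqrt N/\Omega .$$

Each additional 20 dB per decade costs $\sqrt N/\Omega$ in peak error, and no update law can pay less.

*Faster than polynomial roll-off.* Let $M$ be the gain of $H(s)=\exp(1-\sqrt{1+s})$, which decays like $e^{-\sqrt{|\omega|/2}}$. This outer function is the Laplace transform of a probability density with mean $1/2$. Hence $E\sim\sqrt N/(2\Omega)$. By Theorem 5.1, every derivative of the resulting weights is bounded independently of the learning rate.

*Bounded rate energy.* Impose $\|\dot{\hat w}\|_2^2\le\Omega$, the measure of oscillation used in [4]. Every filter with $\|h\|_2\le1$ and $g\in\mathcal L_1$ satisfies

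$$\frac23\le\int|g|^{1/2}|\dot g|\le\|g\|_1^{1/2}.$$

Equality holds for $g=(\max\{0,1-3t/4\})^2$. Hence $E\sim4\sqrt N/(9\Omega)$.

## 9 Conclusion

For matched uncertainty and exact state measurements, the weights of a nonlinear adaptive controller can be shaped by a linear filter, with guarantees that do not depend on the learning rate. For normalized single-input problems with known effectiveness, this design attains the optimal peak error as the bandwidth grows. For monotone masks, that error is determined within a factor $\pi$ by a Bode integral, and it is determined exactly when the minimum-phase filter does not overshoot. We have not determined whether the factor $\sqrt2$ for unknown effectiveness is necessary. Persistent sensor noise and unmodeled actuator dynamics are outside the scope of these results.
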